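# How large must a null model be to force exhaustive search for the most informative set of patterns?

Claude

*Autonomous unpublished manuscript*

**Abstract** Lijffijt, Papapetrou and Puolamäki showed that choosing $k$ out of $n$ constraints to maximize a $p$ value admits no finite approximation ratio short of exhaustive search, if the algorithm sees only $p$ values. Their null model contains at least $\binom nk$ samples. We determine how the number of $p$ value evaluations needed to choose at most $k$ constraints depends on the number $N$ of samples. For arbitrary null distributions and every finite ratio $\rho$, the exponent of $n$ is $\min\{k,2\log_2N\}$ up to an additive constant. For fixed $k\ge2$ and growing $n$, the number of samples needed to force order $n^k$ evaluations is $2^{k/2}$, up to a factor of 7. For uniform null distributions and $\rho\ge2$, it is $k\rho^2+2^{k/2}\rho^{3/2}$, up to an absolute constant factor. In the uniform case the ratio $\sqrt N$ can be reached with a number of evaluations linear in $n$, though exponential in $N$. The lower bounds are unconditional, and they hold for randomized algorithms that may return sets of any size.

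**Keywords** Pattern mining · Statistical significance testing · Query complexity · Inapproximability

## 1 Introduction

A set of patterns explains a data set if the data stops being surprising once the patterns are imposed as constraints on a null model. Lijffijt et al. (2014) turned this idea into an optimization problem: among $n$ constraints, select $k$ that make the $p$ value of the data as large as possible. Their non-approximability result (Theorem 2 of their paper) states that an algorithm using only $p$ values must search exhaustively to guarantee any finite approximation ratio.

The example behind that theorem has two limitations. It spends a separate sample on each wrong set of $k$ constraints, so the null model is as large as the search space. Moreover, every set of $k+1$ constraints has $p$ value one, so a single extra constraint removes the difficulty. It is natural to ask whether small null models are easier, and whether larger solutions help.

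Consider the null model in Table 1. The set $\{1,3\}$ has $p$ value $51/101$. Every other set, of any size, has $p$ value $1/51$ if it meets $\{3,4\}$ and $1/101$ otherwise. These other values do not distinguish constraint 1 from 2, or 3 from 4. By duplicating columns 2 and 4 we can therefore hide the solution among about $n^2/4$ pairs, while the model keeps its seven samples.

**Table 1** A null model with seven samples and four constraints

| Sample | Sign | Weight | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|---|
| $\omega_0$ | + | 2 | 1 | 1 | 1 | 1 |
| $\omega_1$ | − | 100 | 1 | 1 | 1 | 1 |
| $\omega_2$ | − | 100 | 1 | 1 | 0 | 0 |
| $\omega_3$ | + | 100 | 1 | 0 | 1 | 0 |
| $\omega_4$ | + | 100 | 0 | 0 | 1 | 0 |
| $\omega_5$ | − | 10,000 | 0 | 0 | 1 | 0 |
| $\omega_6$ | − | 10,000 | 1 | 0 | 0 | 0 |

An entry 1 means that the sample satisfies the constraint. The sign + marks samples at least as extreme as the data $\omega_0$. Probabilities are proportional to weights.

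We determine how far this phenomenon extends. Throughout, the null model has at most $N$ samples, solutions have at most $k$ constraints, and cost is the number of $p$ values evaluated. Logarithms are to base 2. Our contributions are the following:

- For every finite ratio, we give upper and lower bounds whose exponents of $n$ differ by at most 6, both being $\min\{k,2\log N\}-O(1)$ (Theorem 1). Thus $7\cdot2^{k/2}$ samples force order $n^k$ evaluations for fixed $k\ge2$, however large $n$ is, whereas $2^{k/2}$ samples do not.
- For uniform null distributions and ratios $\rho\ge2$, we show that the corresponding number of samples is $\Theta(k\rho^2+2^{k/2}\rho^{3/2})$, with absolute constants (Theorem 2).
- For uniform null distributions, we locate a transition near $\rho=\sqrt N$. At that ratio, $(n+1)2^{N-1}$ evaluations suffice. For large $N$ and ratios below a small multiple of $\sqrt{N/\log N}$, the exponent of $n$ is $\Theta(\min\{k,\log N\})$ (Theorem 3).

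All lower bounds allow randomization and outputs of unrestricted size.

## 2 Definitions and algorithms

### 2.1 Definitions

We use the setting of Lijffijt et al. (2014), writing $n$ for the number of constraints. An *instance* consists of a finite sample space $\Omega$ with positive weights $w(\omega)$, an observed sample $\omega_0$, a test statistic $T:\Omega\to\mathbb R$, and constraints $C_1,\dots,C_n\subseteq\Omega$, each containing $\omega_0$. The null distribution $Pr$ is proportional to $w$. The instance is *uniform* if all weights equal one.

A sample is *positive* if $T(\omega)\ge T(\omega_0)$ and *negative* otherwise. For $I\subseteq[n]$, let $\Omega_I=\bigcap_{i\in I}C_i$, with $\Omega_\emptyset=\Omega$. Let $P(I)$ and $Q(I)$ be the total weights of the positive and negative samples in $\Omega_I$, and put $W=P+Q$. The $p$ value of $I$ is

$$p(I)=P(I)/W(I)>0.$$

To specify an instance, it suffices to list for each sample its sign, its weight and the set $V$ of constraints it violates, provided that some positive sample violates none. That sample serves as $\omega_0$, and $T$ is the indicator of the positive samples. A sample belongs to $\Omega_I$ exactly when $I\cap V=\emptyset$.

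A set is *feasible* if it has at most $k$ elements. Let $p^*$ be the largest $p$ value of a feasible set.

**Problem 1** Given $n$, $k$, $N$, a ratio $\rho\ge1$, and access to the $p$ values of an unknown instance with $|\Omega|\le N$, find a feasible $I$ with $p(I)\ge p^*/\rho$.

A *query* returns the exact value $p(I)$ for a set $I$ of any size. We denote by $q(n,k,N,\rho)$ the least worst-case number of queries of an adaptive randomized algorithm that solves Problem 1 with probability at least $2/3$ on every instance. The same quantity for uniform instances is $q_u(n,k,N,\rho)$. Computation between queries is not counted.

The original maximization problem asks for exactly $k$ constraints, while its decision version allows at most $k$. Section 3.3 explains how Theorem 1 carries over to exactly $k$. The upper bounds of Sect. 3.4 use the freedom to return a smaller set.

### 2.2 Algorithms

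We use three deterministic algorithms. The first, SMALL, queries all sets of size at most $\min\{k,\lceil2\log N\rceil-1\}$. It then chooses any instance with at most $N$ samples that agrees with the answers, and returns an optimal feasible set of that instance.

The second, COVER, is given as Algorithm 1. It adapts the dualize-and-advance method of Gunopulos et al. (1997) to an objective that is not monotone.

**Algorithm 1** Covering the feasible sets by sets with small $p$ values

```
COVER(k)
Let 𝒥 be the empty family.
while some feasible set is contained in no member of 𝒥 do
    Let I be such a set, taking I = ∅ in the first round.
    Query p(I) and let J ← I.
    for i = 1 to n do
        if p(J ∪ {i}) ≤ p(J) then J ← J ∪ {i}
    end for
    Add J to 𝒥.
end while
return the queried feasible set with the largest p value
```

The third, EXTEND, is meant for uniform instances. It runs COVER and queries all sets of size at most $k-1$. It then considers all pairs consisting of a feasible set and a uniform instance with at most $N$ samples that agrees with all answers. It chooses a pair with the largest $p$ value and queries the set of that pair. Finally it returns the best feasible set it has queried.

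## 3 Theoretical results

We first show that the $p$ values of small sets determine all others (Sect. 3.1). We then construct the hard instances (Sect. 3.2), and derive the results for arbitrary null distributions (Sect. 3.3) and uniform ones (Sect. 3.4).

### 3.1 Small sets determine all *p* values

The following lemma is the classical zero test for sparse polynomials (Clausen et al. 1991; Roth and Benedek 1991), in a real-valued form that also appears in an argument of Chakrabarty and Huang (2012). We include its proof.

**Lemma 1** *Let $D(J)=\sum_{\ell=1}^Lc_\ell\,\mathbf 1[J\cap V_\ell=\emptyset]$ with real $c_\ell$. Suppose that $D(I)\ne0$ and that $D$ vanishes on all proper subsets of $I$. Then*

$$L\ge2^{|I|}\qquad\text{and}\qquad\sum_\ell|c_\ell|\ge2^{|I|}\,|D(I)|.$$

*Proof* Encode $J\subseteq I$ by $y_i=\mathbf 1[i\notin J]$ for $i\in I$. The assumption says that, on $\{0,1\}^I$,

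$$\sum_\ell c_\ell\prod_{i\in V_\ell\cap I}y_i=D(I)\prod_{i\in I}(1-y_i).$$

Multilinear representations are unique. Hence, for each $U\subseteq I$, the coefficients $c_\ell$ with $V_\ell\cap I=U$ sum to $(-1)^{|U|}D(I)$. These $2^{|I|}$ groups of coefficients are disjoint, which gives both bounds. □

For two instances on $n$ constraints, the second marked by primes, define

$$D=P'Q-PQ'=WW'(p'-p).\tag{1}$$

Since $\mathbf 1[J\cap V=\emptyset]\,\mathbf 1[J\cap V'=\emptyset]=\mathbf 1[J\cap(V\cup V')=\emptyset]$, this function has the form required by Lemma 1. It has one term for each pair consisting of a positive sample of one instance and a negative sample of the other. Up to sign, the coefficient is the product of the two weights.

**Lemma 2** *Let $N\ge2$. If two instances with at most $N$ samples have equal $p$ values on all sets of size less than $2\log N$, then they have equal $p$ values on all sets.*

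*Proof* Otherwise, let $I$ be a minimal set on which they differ. The function (1) has fewer than $N^2$ terms, because the pair $(\omega_0,\omega_0')$ contributes none. Lemma 1 gives $2^{|I|}<N^2$, a contradiction. □

### 3.2 Hiding a set of constraints

To match Lemma 2, we need four sparse polynomials whose $2\times2$ determinant is $\prod_j(1-y_j)$. Their coefficients must be non-negative, because they will be weights of samples. The parameter $s$ below lets one pair of polynomials be smaller than the other, which will matter for uniform instances. Products are always reduced using $y_j^2=y_j$, and $y^U=\prod_{j\in U}y_j$.

**Lemma 3** *Let $r\ge1$ and $s\ge0$ be integers, and put $t=s+2r$ and $m=3\cdot2^{r-1}+s-1$. There are multilinear polynomials $P_0,Q_0,P_1,Q_1$ in $y_1,\dots,y_t$ with non-negative integer coefficients such that:*

1. *$P_1Q_0-P_0Q_1=\prod_{j=1}^t(1-y_j)$ on $\{0,1\}^t$;*
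2. *$Q_0\ge1$ and $P_0\le2Q_0$ on $\{0,1\}^t$;*
3. *$(P_0,Q_0,P_1,Q_1)=(2,1,1,0)$ at $y=0$;*
4. *the coefficient sums of $P_0,Q_0,P_1,Q_1$ are $2^sm$, $2^sm$, $m$, $m$, respectively.*

*Proof* Partition $[t]$ into sets $A,B,Z$ of sizes $s,r,r$. Let $E$ and $O$ be the sums of $y^U$ over the subsets $U\subseteq Z$ of even and odd size, so that $E-O=\prod_{j\in Z}(1-y_j)$. Put

$$g=\prod_{j\in A}(1+y_j),\qquad h=\prod_{j\in B}(1+y_j)-1+\sum_{j\in A}y_j,\qquad\delta=\prod_{j\in A\cup B}(1-y_j),$$

and define

$$P_1=h+E,\qquad Q_1=h+O,\qquad P_0=gP_1+\delta,\qquad Q_0=gQ_1+\delta.$$

The polynomials $g,h,E,O$ have non-negative integer coefficients, so it suffices to check non-negativity for $gh+\delta$. Every negative coefficient of $\delta$ equals $-1$ and belongs to a monomial $y^U$ with $\emptyset\ne U\subseteq A\cup B$. If $U$ meets $B$, this monomial occurs in $g\cdot(\prod_{j\in B}(1+y_j)-1)$. Otherwise it occurs in $g\cdot\sum_{j\in A}y_j$. In both cases its coefficient in $gh$ is at least one.

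Property 1 follows from

$$P_1Q_0-P_0Q_1=\delta\,(P_1-Q_1)=\delta\,(E-O).$$

For property 2, if some $y_j$ with $j\in A\cup B$ equals one, then $h\ge1$. If none does, then $g=\delta=1$. Thus $Q_0\ge gh+\delta\ge g\ge1$ everywhere, while $P_0-Q_0=g(E-O)\le g$.

Property 3 follows by substitution. For property 4, evaluate at $y=(1,\dots,1)$, where $g=2^s$, $h=2^r-1+s$, $\delta=0$ and $E=O=2^{r-1}$. □

We abbreviate

$$\Lambda(n,t)=\tfrac23\lfloor n/t\rfloor^t-1.$$

**Lemma 4** *Let $r,s,t,m$ be as in Lemma 3. Let $n\ge k\ge t$, $\rho\ge1$ and $M=\lceil4\rho\rceil-2$.*

*(a) If $N\ge2m(2^s+1)$, then $q(n,k,N,\rho)\ge\Lambda(n,t)$.*

*(b) If $N\ge m(M+1)(2^s+M)$, then $q_u(n,k,N,\rho)\ge\Lambda(n,t)$.*

*Both bounds hold even if the algorithm may return a set of any size.*

*Proof* Partition $[n]$ into blocks $G_1,\dots,G_t$, each of size at least $\lfloor n/t\rfloor$, and write $G_U=\bigcup_{j\in U}G_j$. A *transversal* is a set with exactly one element from each block. For each transversal $S$ we build an instance.

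Write each polynomial of Lemma 3 as a sum of monomials with coefficient one, repeating monomials as needed. Each occurrence of a monomial $y^U$ gives one sample, as shown in Table 2.

**Table 2** The samples of the instance hiding $S$

| Polynomial | Sign | Weight | Violated constraints |
|---|---|---|---|
| $P_0$ | + | $1$ | $G_U$ |
| $Q_0$ | − | $M$ | $G_U$ |
| $P_1$ | + | $M$ | $G_U\cup([n]\setminus S)$ |
| $Q_1$ | − | $M^2$ | $G_U\cup([n]\setminus S)$ |

The constant term of $P_0$ supplies $\omega_0$. By property 4 there are $2m(2^s+1)$ samples, of total weight $m(M+1)(2^s+M)$. For (b), replace each sample of weight $w$ by $w$ samples of weight one. This changes no $p$ value.

For $I\subseteq[n]$, evaluate the four polynomials at $y_j=\mathbf 1[I\cap G_j=\emptyset]$. Then

$$P(I)=P_0+M\,\mathbf 1[I\subseteq S]\,P_1,\qquad Q(I)=M\bigl(Q_0+M\,\mathbf 1[I\subseteq S]\,Q_1\bigr).\tag{2}$$

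Let $p_0(I)=P_0/(P_0+MQ_0)$. This is the $p$ value in the instance formed by the first two rows of Table 2, and it does not depend on $S$. We claim that

$$p(I)=p_0(I)\le\frac2{M+2}\quad\text{for all }I\ne S,\qquad p(S)=\frac{M+2}{2M+2}>\frac12.\tag{3}$$

If $I\not\subseteq S$, the equality $p(I)=p_0(I)$ is immediate from (2). If $I\subsetneq S$, then $I$ misses a block, so $y\ne0$. Properties 1 and 2 then make $(P_1,Q_1)$ a non-negative multiple of $(P_0,Q_0)$, and the common factor cancels from the $p$ value. The bound on $p_0$ follows from property 2, and the value at $S$ from property 3.

The set $S$ is feasible, and (3) gives $p(S)/p(I)>(M+2)/4\ge\rho$ for all $I\ne S$. Hence $S$ is the only acceptable output of any size.

Finally, consider an algorithm making at most $\nu$ queries, and fix its random choices. When run on $p_0$, it queries or returns at most $\nu+1$ sets. If $S$ is not among them, then by (3) the run on the instance hiding $S$ is identical, and it fails. For a uniformly random transversal, the success probability is therefore at most $(\nu+1)/\lfloor n/t\rfloor^t$. Success probability $2/3$ requires $\nu\ge\Lambda(n,t)$. □

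### 3.3 Non-approximability with a given number of samples

**Theorem 1** *Let $n\ge k\ge2$, $N\ge14$ and $1\le\rho<\infty$. Put*

$$t=\min\{k,\lfloor2\log(N/7)\rfloor\},\qquad d=\min\{k,\lceil2\log N\rceil-1\}.$$

*Then $0\le d-t\le6$, and*

$$\frac23\left\lfloor\frac nt\right\rfloor^t-1\;\le\;q(n,k,N,\rho)\;\le\;\sum_{j=0}^d\binom nj.$$

*The lower bound holds even if sets of any size may be returned. The upper bound holds for all $N\ge2$ and is achieved by SMALL, which is non-adaptive and finds an exact optimum.*

*Proof* If $d=k$, then SMALL queries every feasible set. Otherwise, by Lemma 2, the instance it chooses has the same $p$ values as the true one. In both cases its output is optimal.

For the lower bound, note that $t\ge2$, and write $t=s+2r$ with $s\in\{0,1\}$. Then $m\le3\cdot2^{r-1}$. The number $2m(2^s+1)$ is at most $6\cdot2^{t/2}$ if $s=0$, and at most $(9/\sqrt2)\,2^{t/2}$ if $s=1$. Both are below $7\cdot2^{t/2}\le N$, so Lemma 4(a) applies.

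Finally, $0\le d-t<2\log7+1<7$. □

The two bounds are polynomially close for all parameter values in the theorem, since

$$\sum_{j=0}^d\binom nj\le\left(\frac{en}d\right)^d\le(2e)^d\,n^{d-t}\lfloor n/t\rfloor^t\le N^5n^6\lfloor n/t\rfloor^t.$$

Up to a factor polynomial in $n$ and $N$, exact deterministic optimization therefore costs no more queries than randomized approximation within any finite ratio, even with no limit on the size of the output.

**Corollary 1** *Fix $k\ge2$, $N\ge2$ and $\rho\ge1$, and let $n\to\infty$. If $N\ge7\cdot2^{k/2}$, then $q=\Theta(n^k)$. If $N\le2^{k/2}$, then $q=O(n^{k-1})$.*

*Proof* In the first case $t=k$, and in the second $d\le k-1$. □

We add three remarks on the relation to the original theorem.

*Exactly $k$ constraints.* SMALL determines the $p$ values of all sets of size $k$, so the upper bound is unchanged. The lower bound is unchanged if $t=k$. If $t<k$, let $k-t$ of the constraints equal $\Omega$ and build the instance on the others. This gives the lower bound $\Lambda(n-k+t,t)$.

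*All $\binom nk$ candidates.* With $2^k+2$ samples, the hidden set $S$ can be any set of size $k$. In (2), take $P_0=Q_0=1$, and let $P_1$ and $Q_1$ be the sums of the even and odd monomials in $y_i=\mathbf 1[i\notin I]$, $i\in S$. Then $p(S)>1/2$, and $p(I)=1/(M+1)$ for all $I\ne S$. For $M\ge2\rho$, the last paragraph of the proof of Lemma 4 gives $q\ge\frac23\binom nk-1$.

*Running time.* For fixed $N$, the computation can also be made polynomial in $n$, whatever $k$ is. Call $i$ and $j$ equivalent if $p(X\cup\{i\})=p(X\cup\{j\})$ whenever $|X|<2\log N$. Lemma 2, applied to the instances conditioned on $C_i$ and on $C_j$, extends this equality to all $X$. Equivalent constraints can thus be exchanged without changing any $p$ value. Equal constraints are equivalent, so there are at most $2^{N-1}$ classes. Sorting finds them with $O(n^{\lceil2\log N\rceil}\log n)$ queries and comparisons. What remains is a search over one representative per class, at a cost independent of $n$.

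### 3.4 Uniform null distributions

In Theorem 1 the ratio $\rho$ affects only the weights. In a uniform instance every unit of weight is a sample, so a large gap has a price. We show that the price is given by

$$F(t,\rho)=t\rho^2+2^{t/2}\rho^{3/2}.$$

**Lemma 5** *If $n\ge k\ge t\ge2$, $\rho\ge1$ and $N\ge51F(t,\rho)$, then $q_u(n,k,N,\rho)\ge\Lambda(n,t)$, even if sets of any size may be returned.*

*Proof* Let $s$ be the largest integer with $0\le s\le t-2$, $s\equiv t\pmod2$ and $2^s\le2\rho$. It exists, because $s=0$ or $s=1$ qualifies. Put $r=(t-s)/2$.

If $r=1$, then $m=t$. If $r\ge2$, the maximality of $s$ gives $2^{s+2}>2\rho$, and hence $2^r<(2^{t+1}/\rho)^{1/2}$. In both cases

$$m\le t+\frac3{\sqrt2}\,2^{t/2}\rho^{-1/2}.$$

Since $M+1<4\rho$ and $2^s+M<6\rho$, we get $m(M+1)(2^s+M)<24\rho^2m\le51F(t,\rho)$. Now apply Lemma 4(b). □

**Lemma 6** *On any instance with at most $N$ samples, COVER makes at most $(n+1)2^{N-1}$ queries. Let $b$ be the $p$ value of its output. Then $p(\emptyset)\le b$, every feasible set is contained in a queried set $J$ with $p(J)\le b$, and*

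$$b\ge\sqrt{Pr(\omega_0)\,p^*}.\tag{4}$$

*Proof* Consider a round that starts from $I$, and any set $I'$ with $\Omega_{I'}=\Omega_I$. When the inner loop examines an index $i\in I'$, we have $\Omega_J\subseteq\Omega_I\subseteq C_i$. Hence $p(J\cup\{i\})=p(J)$, and $i$ is included in $J$. The set recorded in this round therefore contains $I'$.

Consequently, different rounds start from different sets $\Omega_I$. Each of these contains $\omega_0$, so there are at most $2^{N-1}$ rounds. A round makes at most $n+1$ queries.

The empty set is queried in the first round, so $p(\emptyset)\le b$. Each recorded $J$ satisfies $p(J)\le p(I)\le b$, where $I$ started its round. At termination, every feasible set lies in a recorded set.

Let $I^*$ be optimal and let $J\supseteq I^*$ be recorded. Then $W(I^*)\ge W(J)=P(J)/p(J)\ge w(\omega_0)/b$. Also $P(I^*)\le P(\emptyset)\le bW(\emptyset)$. Dividing gives $p^*\le b^2/Pr(\omega_0)$. □

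**Theorem 2** *Let $n\ge k\ge2$ and $\rho\ge2$.*

*(a) If $N\ge51F(k,\rho)$, then $q_u(n,k,N,\rho)\ge\Lambda(n,k)$, even if sets of any size may be returned.*

*(b) If $N\le F(k,\rho)/4$, then EXTEND achieves the ratio $\rho$ on uniform instances, and*

$$q_u(n,k,N,\rho)\le\sum_{j=0}^{k-1}\binom nj+(n+1)2^{N-1}+1.$$

*For fixed $k,N,\rho$ and $n\to\infty$, the query complexity is thus $\Theta(n^k)$ in case (a) and $O(n^{k-1})$ in case (b).*

*Proof* Part (a) is Lemma 5 with $t=k$, and the query count in (b) follows from Lemma 6. It remains to show that if EXTEND fails to achieve the ratio $\rho$, then $N>F(k,\rho)/4$.

Mark by primes the instance chosen by EXTEND. Let $I$ be the chosen set and put $\theta=p'(I)$. The true instance was a candidate, so $p^*\le\theta\le1$. Since EXTEND fails, every queried feasible set has $p$ value less than $\theta/\rho$. This applies to $I$ and to all sets of size less than $k$. The two instances agree on the latter sets but not on $I$, so $|I|=k$.

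By Lemma 6, COVER queried a set $J\supseteq I$ with $p'(J)=p(J)<\theta/\rho$. In each instance at least one positive sample satisfies all constraints in $J$. Since $W$ and $W'$ are non-increasing,

$$W(I)>\rho/\theta\qquad\text{and}\qquad W'(I)>\rho/\theta.\tag{5}$$

We derive two bounds on $N$. First, for each $i\in I$,

$$W'(I\setminus\{i\})=\frac{P'(I\setminus\{i\})}{p(I\setminus\{i\})}>\frac{\rho P'(I)}\theta=\rho\,W'(I).$$

So more than $(\rho-1)W'(I)>\rho^2/2$ samples of the primed instance violate $i$ and no other constraint in $I$. These groups of samples are disjoint for different $i$, and hence

$$N>k\rho^2/2.\tag{6}$$

Second, the function $D$ of (1) vanishes on all proper subsets of $I$. From (5) and $p(I)<\theta/2$ we obtain

$$D(I)>\left(\frac\rho\theta\right)^2\frac\theta2=\frac{\rho^2}{2\theta}.$$

The absolute values of the coefficients of $D$ sum to

$$P'(\emptyset)Q(\emptyset)+P(\emptyset)Q'(\emptyset)\le2N^2p(\emptyset)<2N^2\theta/\rho.$$

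Lemma 1 gives $2^k\rho^2/(2\theta)<2N^2\theta/\rho$. As $\theta\le1$, this implies

$$N>2^{k/2}\rho^{3/2}/2.\tag{7}$$

Averaging (6) and (7) yields $N>F(k,\rho)/4$. □

The last theorem treats $N$ as given and lets the ratio vary.

**Theorem 3** *Let $n\ge k\ge2$ and $N\ge2$.*

*(a) If $\rho\ge\sqrt N$, then $q_u(n,k,N,\rho)\le(n+1)2^{N-1}$.*

*(b) Suppose that $1\le\rho\le\sqrt{N/(204\log N)}$ and that*

$$t=\min\{k,\lfloor\log(N^2/\rho^3)\rfloor-14\}\ge2.$$

*Then $q_u(n,k,N,\rho)\ge\Lambda(n,t)$, even if sets of any size may be returned. Here $t\ge\min\{k,\frac12\log N-15\}$.*

*Proof* In a uniform instance $Pr(\omega_0)\ge1/N$. By (4), COVER returns a set with $p$ value at least $\sqrt{p^*/N}\ge p^*/\sqrt N$. This proves (a).

For (b), we have $t\le2\log N$, so $t\rho^2\le N/102$. The definition of $t$ also gives $2^{t/2}\rho^{3/2}\le N/128$. Hence $51F(t,\rho)\le N$, and Lemma 5 applies. The final inequality follows from $\rho\le\sqrt N$. □

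Since $q_u\le q$, Theorem 1 shows that the exponent in (b) is optimal up to a constant factor for large $N$. If sets of any size may be returned, the ratio $\sqrt N$ takes only two queries: the proof of (4) with $J=[n]$ applies to the better of $\emptyset$ and $[n]$.

## 4 Application examples

### 4.1 Empirical *p* values

Suppose that we draw a pool of $N-1$ randomized data sets, add the observed data, and evaluate each set of constraints on the members of the pool that satisfy it. The resulting empirical $p$ values, in the form recommended by North et al. (2002), are those of a uniform instance with $N$ samples. Theorems 2 and 3 therefore describe the worst case for search procedures that see the pool only through these values. The greedy algorithm of Lijffijt et al. (2014) with random tie-breaking is such a procedure. The theorems do not cover drawing a new pool for every query.

### 4.2 Reporting the probability of the constraints

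Suppose instead that a query returns $Pr(\Omega_I)$ along with $p(I)$. It then determines $P(I)$ and $Q(I)$, with weights normalized to sum to one. Both $P(\emptyset)-P(I)$ and $Q(\emptyset)-Q(I)$ are weighted coverage functions of $n$ sets over at most $N$ elements. Chakrabarty and Huang (2012, Theorem 2.2) reconstruct any such function exactly with $O(nN)$ value queries. Reporting this one extra number thus reduces the query complexity in Theorem 1 to $O(nN)$. The difficulty we have measured comes from the normalization in the conditional probability.

## 5 Related work

The closest earlier result is Theorem 2 of Lijffijt et al. (2014). Theorem 1 replaces its sample space of size at least $\binom nk$ by one whose size is independent of $n$ and optimal up to a constant factor. It also removes the restriction on the output size and covers smaller sample spaces. The final counting step in Lemma 4 is the standard hidden-set argument, which underlies their proof as well.

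The $p$ value is a ratio of two non-increasing supermodular functions. Li (2020) proved that general ratios of this kind have no bounded approximation with polynomially many queries. That result allows separate queries to the numerator and denominator and has no parameter corresponding to $N$. By Sect. 4.2, bounds like ours cannot hold in that model.

Logarithmic-size tests for sparse polynomials go back to Clausen et al. (1991) and Roth and Benedek (1991), and Lemma 2 is a direct application of their idea. The reconstruction of coverage functions and sparse polynomials from their values was studied by Chakrabarty and Huang (2012) and, recently, by Erginbas et al. (2026). In these works the polynomial itself is observed. The familiar splitting of $\prod_j(1-y_j)$ into even and odd monomials hides a set of size about $\log N$. The new ingredient here is the construction in Lemmas 3 and 4, which hides a set twice as large in a quotient of polynomials with non-negative coefficients.

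COVER borrows its alternation between finding an uncovered set and enlarging it from Gunopulos et al. (1997). The same idea is used for learning monotone formulas (Angluin 1988).

Maximizing a conditional probability over a few conditions also arises in explaining classifier decisions. Hardness results for that task were given by Wäldchen et al. (2021), Kozachinskiy (2023) and Bassan et al. (2026). They concern running time on explicitly given classifiers and rest on complexity assumptions, so they are incomparable with the query bounds proved here.

## 6 Conclusions

We have determined, up to constant factors, how many samples a null model needs in order to force order $n^k$ evaluations of the $p$ value when at most $k$ constraints are to be chosen. The answer is $2^{k/2}$ for arbitrary null distributions and any finite ratio, and $k\rho^2+2^{k/2}\rho^{3/2}$ for uniform distributions and ratios $\rho\ge2$. For arbitrary distributions, we have also determined the query complexity below this threshold, up to a factor polynomial in $n$ and $N$.

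Two questions about uniform instances remain open. One is the exact exponent of $n$ when $k$ exceeds $\log(N^2/\rho^3)$. The other is whether a feasible set within ratio $\sqrt N$ can be found with a number of queries polynomial in both $n$ and $N$.
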